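# Heavy Tails and the Computational Threshold of the Low Rank Single Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples an efficient algorithm needs to estimate a low rank matrix $\beta^*\in\mathbb R^{d\times d}$ in a single index model with an arbitrary unknown link. The covariate has i.i.d. entries with a known density, unit variance and tail index $\nu\in[2,\infty]$. Let $k$ be the generative exponent of the link. For bounded rank, the threshold is $d^{\gamma+o(1)}$, where $\gamma=\min\{k,\nu\}$ for even links and $\gamma=\min\{k,\nu-1\}$ for all other links. Above the threshold, a polynomial-time procedure built on over-parameterized gradient descent attains squared error $O(rd/n)$ at rank $r$, without any incoherence condition. Below it, for symmetric designs and noisy links, all low-degree tests fail. Thus, when $k\ge2$, low rank brings no computational benefit under light tails. In contrast, there is one fixed heavy-tailed design under which every link that is not even can be learned from $rd^{1+o(1)}$ samples.

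## 1 Introduction

Gradient descent on an over-parameterized loss can recover a low rank matrix without a penalty (Gunasekar et al., 2017; Li, Ma and Zhang, 2018). Fan, Yang and Yu (2020) carried this phenomenon over to the single index model $Y=f(\langle X,\beta^*\rangle)+\epsilon$, in which $f$ is unknown and $X\in\mathbb R^{d\times d}$ has i.i.d. entries with a known density $p_0$. Their method rests on Stein's identity
$$\mathbb E[Y\,S(X)]=\mu^*\beta^*,\qquad S=-p_0'/p_0,\qquad \mu^*=\mathbb E f'(\langle X,\beta^*\rangle).$$
It attains squared error $rd\log d/n$ when $\mu^*$ is a nonzero constant. Heavy tails are an obstacle in that analysis, and are removed by truncation.

The condition on $\mu^*$ excludes phase retrieval and many other links. For Gaussian covariates, the difficulty of a general link is measured by its generative exponent $k$ (Damian et al., 2024), which can be arbitrarily large. When $k\ge2$, treating $\beta^*$ as a vector of length $d^2$ costs $d^k$ samples, although there are only about $rd$ parameters. This leads to the following question.

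> *For an arbitrary link, how many samples does efficient estimation of a low rank index require, and how does the answer depend on the covariate density?*

We answer it in terms of $k$, the tail index $\nu$ of $p_0$, and the parity of the link.

| Link | Sample size $n^*$ at rank $r$ | Exponent $\gamma$ at bounded rank |
|---|---|---|
| $k=1$ | $rd$ | $1$ |
| $k\ge2$, not even | $\min\{d^k,\ rd^{\nu-1}\}$ | $\min\{k,\nu-1\}$ |
| even | $\min\{d^k,\ d^{\nu}\}$ | $\min\{k,\nu\}$ |

Theorem 3.1 gives one polynomial-time algorithm that succeeds with $n^*d^{o(1)}$ samples for every link and every symmetric signal of rank $r$. Theorem 4.2 shows that low-degree tests fail with $d^{\gamma-\delta}$ samples for every $\delta>0$, already at rank one. The two theorems have three consequences.

1. For light tails and $k\ge2$, a rank-one matrix is as hard as an arbitrary one.
2. Polynomial tails bound the exponent uniformly over all links. At $\nu=2$, with the variance still finite, the statistical-computational gap closes up to a factor $d^{o(1)}$ for every link that is not even.
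3. For even links, no symmetric design in our class lowers the exponent below $2$.

The mechanism is as follows. Suppose the entries of $\beta^*$ have size $1/d$. A sample contains an entry of size $d$ with probability about $d^{2-\nu}$, and such an entry shifts the index by a constant. The response is then a noisy, nonlinear observation of one entry of $\beta^*$. The data therefore contain a matrix completion problem with $nd^{2-\nu}$ observations, which becomes solvable at $rd$ observations. If the link is even, these observations carry no signs, and $d^2$ of them are needed.

Two difficulties arise in the proofs. First, the completion problem has an unknown, non-monotone nonlinearity, so its population matrix need not have low rank or be correlated with $\beta^*$. We use a Mellin transform to find a truncation level at which it is correlated. Second, large entries reveal that $Y$ depends on $X$ long before they reveal $\beta^*$, so the usual null hypothesis of independence cannot give the right lower bound. We use a null hypothesis that randomizes only the signs of $X$.

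### 1.1 Related Works

The closest work is Fan, Yang and Yu (2020). We use their model, their parameterization $WW^\top-VV^\top$, and their observation that its dynamics diagonalize. Penalized estimators under similar first-moment conditions appear in Plan and Vershynin (2016), Yang, Balasubramanian and Liu (2017), and Goldstein, Minsker and Wei (2018).

For Gaussian covariates in dimension $p$, Damian et al. (2024) establish the threshold $p^{\max\{1,k/2\}}$. Chen et al. (2026) attain it with neural networks and treat sparse signals. Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) study spherically symmetric designs. Bruna, Pillaud-Vivien and Zweig (2023) analyze stochastic gradient descent for symmetric and nearly Gaussian designs. To our knowledge, no sharp threshold was available for low rank signals with i.i.d. heavy-tailed entries.

Several ingredients come from earlier work. Our moment pilot is a score version of the tensor unfolding in Damian, Lee and Bruna (2025). Cornacchia, Mikulincer and Mossel (2025) showed that shifting the index makes hard links easy. Spectral thresholding of partially observed matrices is studied by Chatterjee (2015), and completion with an unknown monotone link by Ganti, Balzano and Willett (2015). For the low-degree method, see Hopkins (2018) and Kunisky, Wein and Bandeira (2019). We use its formulation through separation and conditioning, as in Bandeira et al. (2022).

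### 1.2 Notation

Entries of a matrix are indexed by $j\in[d]^2$, in a fixed order, and $E_j$ is the corresponding coordinate matrix. Scalar functions act entrywise. We write $\|\cdot\|$ for the operator or Euclidean norm, and
$$b=\max_j|\beta_j^*|,\qquad \ell=\log d,\qquad L=\log(nd),\qquad \operatorname{dist}(v,\beta^*)=\min_\pm\|v\pm\beta^*\|_F .$$
The variable $N$ is standard normal with density $\varphi$. With $H_m$ the monic Hermite polynomials, we set $\zeta_m(g)=\mathbb E[g(N)H_m(N)]$. The Fourier transform is $\hat f(\omega)=\int f(x)e^{\mathrm i\omega x}dx$. Positive constants $c,C$ may depend on $p_0$, the link and fixed exponents, but never on $n,d,r$ or $\beta^*$. The symbol $\tilde O$ hides factors $L^Cd^{o(1)}$. All proofs take $d$ sufficiently large.

### 1.3 Roadmap

The model and two basic tools are given in §2. The estimator is in §3 and the lower bound in §4. Proofs are in Appendices A–C.

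## 2 Preliminaries

### 2.1 Low Rank Single Index Model

**Definition 2.1.** We observe $n$ independent copies of $(X,Y)$. The matrix $X\in\mathbb R^{d\times d}$ has i.i.d. entries with known density $p_0$. The signal $\beta^*$ is symmetric, has rank at most $r$, and satisfies $\|\beta^*\|_F=1$. Given $X$, the response $Y\in\mathbb R$ has law $K_Z$, where $Z=\langle X,\beta^*\rangle$. The *link* $(K_z)_{z\in\mathbb R}$ is a fixed, unknown Markov kernel that is not almost everywhere constant in $z$.

This includes $Y=f(Z)+\epsilon$, with no smoothness or moment condition. The link is *even* if $K_z=K_{-z}$ for almost every $z$. Put $g_t(z)=K_z((-\infty,t])$. The *generative exponent* is
$$k=\min\{m\ge1:\ \zeta_m(g_t)\ne0\text{ for some }t\}.$$
It is finite because the Hermite polynomials are complete. For $1\le m<k$, the signed measure $\int H_m(z)K_z\,\varphi(z)dz$ vanishes. By right continuity, some dyadic $t$ has $\zeta_k(g_t)\neq0$. Likewise, if the link is not even, then $g_t$ is not even for some dyadic $t$.

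**Assumption 2.2.** Let $x\sim p_0$.

(a) The density is positive and locally absolutely continuous, with mean zero and variance one. The score $S(x)$ is sub-Gaussian, and $\hat p_0$ has no real zero.

(b) Either all moments are finite, and we set $\nu=\infty$, or $p_0(x)=|x|^{-1-\nu+o(1)}$ as $|x|\to\infty$ for some $\nu\in[2,\infty)$.

(c) $\mathbb E[x^2\log^m(2+|x|)]<\infty$ for every $m$. This is automatic when $\nu>2$.

After standardization, the Gaussian, Laplace and logistic laws satisfy the assumption with $\nu=\infty$. So does Student's law with $\nu>2$ degrees of freedom.

For $\nu=2$, standardize the product of a Laplace variable and an independent scale whose density is proportional to
$$\sigma^{-3}\exp(-\sqrt{\log\sigma}),\qquad\sigma\ge1. \tag{2.1}$$
This mixture has a bounded score, a positive characteristic function and density $|x|^{-3+o(1)}$, and it satisfies (c).

### 2.2 Stein's Identity with a Weight

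**Lemma 2.3.** Let $g$ be bounded and measurable, and let $u\in\mathbb R^{d\times d}$. Then $\mathcal G_u(y)=\mathbb E[g(y+Z)e^{\mathrm i\langle u,X\rangle}]$ is continuously differentiable, and
$$\mathbb E\big[g(Z)e^{\mathrm i\langle u,X\rangle}(S(X)-\mathrm iu)\big]=\mu_g(u)\,\beta^*,\qquad \mu_g(u):=\mathcal G_u'(0).$$

Every $u$ therefore gives an unbiased estimate of a multiple of $\beta^*$. The task is to find a $u$ for which the multiple is not small.

### 2.3 Implicit Regularization

Given a real matrix $\Phi$ and $\lambda>0$, first replace $\Phi$ by $(\Phi+\Phi^\top)/2$. Set
$$B=\max\{1,\lambda,\|\Phi\|\},\quad \eta=\frac1{12B},\quad \alpha=\min\Big\{\frac1{2B},\frac\lambda d\Big\},\quad T_1=\Big\lceil\frac{\log(1/\alpha)}{4\eta\lambda}\Big\rceil .$$
Starting from $W=V=\alpha I$, run $T_1$ simultaneous gradient steps on $\frac14\|WW^\top-VV^\top-\Phi\|_F^2$:
$$W\leftarrow W-\eta(WW^\top-VV^\top-\Phi)W,\qquad V\leftarrow V+\eta(WW^\top-VV^\top-\Phi)V .$$
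Denote the final $WW^\top-VV^\top$ by $\mathsf{GD}(\Phi,\lambda)$.

**Lemma 2.4.** Let $M$ be symmetric, suppose that the symmetrized $\Phi$ satisfies $\|\Phi-M\|\le\lambda/2$, and let $U=\mathsf{GD}(\Phi,\lambda)$. Then
$$\|U-M\|\le13\lambda,\qquad \|U\|_F\le2\|M\|_F+\lambda .$$
If $\operatorname{rank}M\le r$, then also $\|U-M\|_F\le21\sqrt r\,\lambda$.

The first two bounds do not require $M$ to have low rank. This is what we need for the completion problem.

## 3 Main Results for Estimation with an Arbitrary Link

### 3.1 The Algorithm

Let $\mathbb D$ be the set of multiples of $2^{-m}$ in $[-2^m,2^m]$, where $m=\lceil2\log_2d\rceil$. For $R\ge1$, define
$$\psi_R(x)=\frac{\operatorname{sign}(x)\,\mathbb 1\{|x|\le R\}}{R\,p_0(x)},\qquad \Lambda_R=\sup_x|\psi_R(x)| .$$
This transform magnifies the rare entries of size about $R$. It has mean zero and second moment at most $2\Lambda_R$.

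**Step 1 (pilots).** Cut half of the data into $\lceil L\rceil$ pairs of batches, each of size $n_0\asymp n/L$. Write $\hat{\mathbb E}$ and $\hat{\mathbb E}'$ for the averages over the two batches of a pair. For every pair and every $t\in\mathbb D$, set $T=\mathbb 1\{Y\le t\}$. Add the following matrices, when nonzero, to a list $\mathcal U$ after normalizing them in Frobenius norm. Omit (P1) and (P2) if $\nu=\infty$.

* **(P1) Completion pilot.** For every integer $1\le R\le d^2$, take $\mathsf{GD}(\hat{\mathbb E}[T\psi_R(X)],\lambda_R)$, where $\lambda_R=L^2\big(\sqrt{d\Lambda_R/n_0}+\Lambda_R/n_0\big)$.

The other two pilots use a partition of the entries into consecutive intervals $I_1,\dots,I_m$, and the vector $\mathbf a=S(X)_{I_1}$. Each is the leading left singular vector of $\hat{\mathbb E}[T\mathbf a\mathbf c^\top]\,\hat{\mathbb E}'[T\mathbf a\mathbf c^\top]^\top$, viewed as a matrix supported on $I_1$.

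* **(P2) Tail pilot.** Use $\mathbf c=\psi_R(X)_{I_2}$, for every partition with $m=2$ and every integer $1\le R\le d^2$.
* **(P3) Moment pilot.** Use $\mathbf c=S(X)_{I_2}\otimes\cdots\otimes S(X)_{I_m}$, for every partition with $m\ge2$ and $d^m\le n$.

In (P3), both the number of partitions and the size of the tensor are at most $d^{2m}\le n^2$.

**Step 2 (refinement).** Use a fresh quarter of the data. For every $v\in\mathcal U\cup\{E_j\}_j$ and all $t,\omega\in\mathbb D$, compute
$$\Phi(v,t,\omega)=\frac{1}{1+|\omega|}\,\hat{\mathbb E}\Big[\mathbb 1\{Y\le t\}\,e^{\mathrm i\omega\langle v,X\rangle}\,(S(X)-\mathrm i\omega v)\Big].$$
Apply $\mathsf{GD}(\cdot,\lambda)$ to its real and imaginary parts, with $\lambda=C_0\sqrt{(d+L)/n}$ and $C_0$ a large constant depending only on $p_0$. Keep the output with the largest Frobenius norm, and normalize it.

**Step 3.** Repeat Step 2 on the last quarter of the data, with $\mathcal U$ replaced by the output of Step 2. Call the result $\hat\beta$.

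The algorithm uses only the data and $p_0$. It is not given the link, its parity, $k$ or $r$.

### 3.2 Theoretical Results

**Theorem 3.1.** Suppose Assumption 2.2 holds. Fix a link and $\delta>0$, and let $n^*$ be as in the table of §1. There are constants $C,d_0$ such that the following holds for all $d\ge d_0$, all $r$, all $\beta^*$ in Definition 2.1, and all $n\ge n^*d^\delta$. With probability at least $1-3/(nd)$, the algorithm uses a number of operations polynomial in $n$ and $d$, and
$$\operatorname{dist}(\hat\beta,\beta^*)^2\le C\,\frac{r(d+\log n)}{n}.$$

For $\log n\le d$, this is the rate $rd/n$, which is minimax for the linear link with Gaussian noise (Candès and Plan, 2011). The endpoint $\nu=2$ gives the following statement.

**Corollary 3.2.** Under the design (2.1), for every link that is not even and every $\delta>0$, the conclusion of Theorem 3.1 holds as soon as $n\ge rd^{1+\delta}$.

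Links that are not even exist for every $k$. Let $Y$ be binary with
$$\mathbb P(Y=1\mid Z=z)=\tfrac12+c\,\chi^{(k)}(z)/\varphi(z),$$
where $\chi\ge0$ is a smooth bump and $c$ is small. Integration by parts shows that the generative exponent is $k$. The link is not even if $\chi$ is supported in $[1,2]$, and it is even if both $k$ and $\chi$ are even. For $k=10$, the exponents are as follows.

| Design | Not even | Even |
|---|---|---|
| Gaussian or Laplace | 10 | 10 |
| Student $t_5$ | 4 | 5 |
| Design (2.1) | 1 | 2 |

Without the restriction on running time, $rd^{1+\delta}$ samples suffice for every link and every design in our class; see Remark B.6.

## 4 Main Results for the Computational Lower Bound

In this section $p_0$ is even. We compare two laws for the $n$ observations.

* Under $\mathbb P$, draw $\sigma$ uniformly from $\{\pm1\}^d$ once, and use $\beta^*=\sigma\sigma^\top/d$.
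* Under $\mathbb Q$, generate the data in the same way, and then multiply every entry of every $X_i$ by an independent random sign.

A statistic has *sign degree* at most $D$ if it is a polynomial of degree at most $D$ in the signs of the entries of $X_1,\dots,X_n$. Its coefficients may be arbitrary functions of all the absolute values and all the responses. This class contains every polynomial of degree $D$ in arbitrary entrywise transforms of the covariates, such as $S$ and $\psi_R$.

**Assumption 4.1.** There are $c,C>0$ such that, for every $h$,
$$\int\operatorname{TV}(K_z,K_{z+h})\,\frac{dz}{1+z^2}\le C|h|^c .$$

This holds for $Y=f(Z)+\epsilon$ with Gaussian noise, if $f$ has finitely many $C^1$ pieces and a polynomially bounded derivative. It also holds for the binary links above. Some such condition is necessary: if $Y=Z$ exactly, then $|X|$ and $Y$ determine the sign of every $\beta_j^*X_j$. Noiseless models can also admit lattice algorithms (Song, Zadik and Bruna, 2021).

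**Theorem 4.2.** Suppose $p_0$ is even and Assumptions 2.2 and 4.1 hold. Fix $\delta\in(0,1)$, and let $\gamma$ be as in the table of §1. If $d$ is large enough,
$$n\le d^{\gamma-\delta}\qquad\text{and}\qquad D\le d^{\delta/(4k)},$$
then every statistic $F$ of sign degree at most $D$ with finite variances satisfies
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le Cd^{-\delta/4}\Big(\sqrt{\operatorname{Var}_{\mathbb P}F}+\sqrt{\operatorname{Var}_{\mathbb Q}F}\Big).$$

This rules out weak separation up to a degree polynomial in $d$. It is the standard low-degree evidence of hardness, and it is not an unconditional bound for all polynomial-time algorithms.

Estimation is at least as hard as this testing problem. Suppose half of the data give a unit matrix $v$ which, under $\mathbb P$, satisfies $|\langle v,\beta^*\rangle|\ge1/2$. On the other half, average $\mathbb 1\{Y\le t\}e^{\mathrm i\omega\langle v,X\rangle}$ before and after randomizing the signs of $X$. The two means agree under $\mathbb Q$. Under $\mathbb P$, randomization reduces the overlap to $O_{\mathbb P}(1/d)$. By (B.2) with $a=0$, the means then differ by a constant, provided $\zeta_k(g_t)\ne0$ and $\omega$ is a small constant.

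## 5 Conclusion

For symmetric designs and noisy links, Theorems 3.1 and 4.2 identify the low-degree sample exponent whenever $r=d^{o(1)}$. They match at every rank when the link is even, and also when $2\le k\le\nu-1$. For the remaining links we do not claim that the dependence on a polynomially growing rank is optimal. The lower bound for asymmetric designs also remains open.

## Appendix A Proofs of Results in §2

### A.1 Proof of Lemma 2.3

For bounded $g$ with a bounded continuous derivative, integration by parts gives
$$\mathbb E\big[g(y+Z)e^{\mathrm i\langle u,X\rangle}(S(X)-\mathrm iu)\big]=\mathcal G_u'(y)\,\beta^* .$$
Approximate a general $g$ boundedly and almost everywhere by such functions. Since $Z$ has a density, both the left side and $\mathcal G_u$ converge boundedly for every $y$. The left side is continuous in $y$, being a convolution of a bounded function with an integrable one. Hence $\mathcal G_u$ is $C^1$ and the identity persists. ∎

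The same approximation justifies every integration by parts below.

### A.2 Proof of Lemma 2.4

All iterates are diagonal in an eigenbasis of $\Phi$. Fix an eigenvalue $\phi$, which we may take to be nonnegative by symmetry. Let $w_t,v_t$ be the corresponding entries, and put $x_t=w_t^2-v_t^2$ and $\rho_t=\phi-x_t$. Then
$$w_{t+1}=(1+\eta\rho_t)w_t,\qquad v_{t+1}=(1-\eta\rho_t)v_t,$$
$$\rho_{t+1}=\rho_t\big(1-2\eta(w_t^2+v_t^2)-\eta^2\rho_tx_t\big).$$
If $0\le x_t\le\phi$ and $0\le v_t\le\alpha$, then $w_t^2+v_t^2\le2B$, so the last factor lies in $[0,1]$. By induction these bounds hold for all $t$, and $\rho_t$ is nonincreasing.

Therefore $2B\ge w_{T_1}^2\ge\alpha^2\exp(\eta T_1\rho_{T_1})$, which gives $\rho_{T_1}\le12\lambda$. Since $\eta\lambda T_1\le\frac12\log(1/\alpha)$, we also have $x_{T_1}\le\alpha^2\exp(2\eta T_1\phi)\le\alpha$ whenever $\phi\le\lambda$.

The first bound gives $\|U-M\|\le13\lambda$. Write $U=U_1+U_2$, according to whether $|\phi|>\lambda$ or not. Then $\|U_2\|_F\le\sqrt d\,\alpha\le\lambda$. By Weyl's inequality, an eigenvalue with $|\phi|>\lambda$ is at most twice the corresponding eigenvalue of $M$ in absolute value. Hence $\|U_1\|_F\le2\|M\|_F$ and $\operatorname{rank}U_1\le\operatorname{rank}M$. In the low rank case, $\|U-M\|_F\le14\sqrt{2r}\,\lambda+\lambda\le21\sqrt r\,\lambda$. ∎

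## Appendix B Proofs of Results in §3

### B.1 Proof of Theorem 3.1

We may assume $\delta<1$. Put $\delta_0=\delta/(12k)$. Since $\log^C(nd)/n$ decreases in $n$, the hypothesis implies $\tilde O(n^*/n)\le d^{-\delta+o(1)}$. Define the strength of a unit matrix $v$ by
$$\mathsf s(v)=\max_{t,\omega\in\mathbb D}\frac{|\mu_{g_t}(\omega v)|}{1+|\omega|}.$$

**Lemma B.1 (Refinement).** With probability at least $1-1/(nd)$, the output of a refinement step is within distance $C\sqrt r\,\lambda/\max_v\mathsf s(v)$ of $\pm\beta^*$. The maximum is over the directions used in that step.

**Lemma B.2 (Strength).** There is a constant $b_0>0$ with the following properties.

(a) If $b\le b_0$ and $|\langle v,\beta^*\rangle|\ge1/2$, then $\mathsf s(v)\ge c$.

(b) Suppose $b\le d^{-\delta_0}$. If $k=1$, or if $|\langle v,\beta^*\rangle|\ge\ell^{-C}$, then $\mathsf s(v)\ge\ell^{-C'}$.

(c) If $b>d^{-\delta_0}$ and $|\beta_j^*|=b$, then $\mathsf s(E_j)\ge cb^{3k}$.

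**Lemma B.3 (Pilots).** Suppose $k\ge2$ and $b\le d^{-\delta_0}$. With probability at least $1-1/(nd)$, some $v\in\mathcal U$ satisfies $|\langle v,\beta^*\rangle|\ge\ell^{-C}$.

By Lemma B.3 and Lemma B.2(b,c), some direction in Step 2 has strength at least $cd^{-\delta/4}$. Since $n^*\ge rd$, we have $\sqrt r\,\lambda\le d^{-\delta/2+o(1)}$. By Lemma B.1, the output of Step 2 has overlap at least $1/2$ with $\pm\beta^*$.

In Step 3, some direction then has strength at least $c$. This follows from Lemma B.2(a) if $b\le b_0$, and from Lemma B.2(c) otherwise. Lemma B.1 now gives the error bound.

Finally, $B/\lambda$ is polynomially bounded in every call to $\mathsf{GD}$. This is deterministic in (P1), and holds on the event in the proof of Lemma B.1 in the other steps. ∎

### B.2 Proof of Lemma B.1

Condition on the list of directions, which has polynomial size. For unit vectors $x,y$, each summand of $x^\top\Phi(v,t,\omega)y$ is bounded in modulus by $|x^\top S(X)y|+1$. It is therefore sub-Gaussian with bounded norm. Take a union bound over two $1/4$-nets of the sphere and over $(v,t,\omega)$. With the stated probability, $\|\Phi-\mathbb E\Phi\|\le\lambda/2$ for all of them.

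By Lemmas 2.3 and 2.4, each output is within $e_0=21\sqrt r\,\lambda$ of a real multiple of $\beta^*$. One of these multiples has norm at least $\bar s/\sqrt2$, where $\bar s=\max_v\mathsf s(v)$. If $\bar s\le4e_0$, the claim is trivial. Otherwise, the selected output has norm at least $\bar s/3$, so the sine of its angle with $\beta^*$ is at most $3e_0/\bar s$. ∎

### B.3 An Invariance Principle

Let $\vartheta(t)=\mathbb E[x^2\min\{1,t|x|\}]$ for $x\sim p_0$, and let $\varepsilon(b)=\vartheta(\sqrt b)$. On $[0,1]$ we have $ct\le\vartheta(t)\le1$. Also, $\varepsilon(b)\le b^{1/4}+\mathbb E[x^2;|x|>b^{-1/4}]$. By Assumption 2.2(c),
$$\varepsilon(d^{-\delta_0})=o(\ell^{-m})\quad\text{for every fixed }m. \tag{B.1}$$

**Lemma B.4.** Fix an integer $a\ge0$. Let $|g|\le1$ and $\|u\|_F\le1$, and let $b$ be below a constant depending on $a$. Then
$$\mathcal G_u^{(a)}(0)=\prod_j\hat p_0(u_j)\cdot\sum_{m\ge0}\zeta_{a+m}(g)\frac{(\mathrm i\langle u,\beta^*\rangle)^m}{m!}+O(\varepsilon(b)). \tag{B.2}$$
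Moreover, the functions $G(y)=\mathbb Eg(y+N)$ and $G_j(y)=\mathbb Eg(y+Z-\beta_j^*X_j)$ satisfy
$$\|G_j^{(a)}-G^{(a)}\|_\infty\le C\varepsilon(b). \tag{B.3}$$

*Proof.* We use Lindeberg's replacement method. Write $\beta=\beta^*$, and define the commuting operators
$$\mathsf M_jf(y)=\mathbb E[f(y+\beta_jX_j)e^{\mathrm iu_jX_j}],\qquad \mathsf N_jf(y)=\hat p_0(u_j)e^{u_j^2/2}\,\mathbb E[f(y+\beta_jN)e^{\mathrm iu_jN}].$$

*Smoothing.* Consider a product containing one of these two operators for each $j$ in a set with $\sum\beta_j^2\ge1/2$. It maps $g$ to a bounded constant times
$$y\mapsto\mathbb E\Big[g\Big(y+\sum\beta_jx_j\Big)e^{\mathrm i\sum u_jx_j}\Big],$$
where the $x_j$ are independent with density $p_0$ or $\varphi$. Let $S_j$ be their scores.

For small $b$, we can choose $a+3$ disjoint blocks $I$, each with $\sum_I\beta_j^2\ge1/(4a+12)$. Integrating by parts in block $I$ replaces one derivative in $y$ by the factor
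$$\sum_I\beta_j(S_j(x_j)-\mathrm iu_j)\Big/\sum_I\beta_j^2 .$$
These factors are independent and have bounded first absolute moments. Hence the product maps $g$ to a function with $a+3$ derivatives bounded by a constant.

*Replacement.* The complex measures defining $\mathsf M_j$ and $\mathsf N_j$ have the same mass $\hat p_0(u_j)$. Both have first moment $\mathrm iu_j+O(|u_j|\vartheta(|u_j|))$ and second moment $1+O(\vartheta(|u_j|))$. Taylor's formula gives
$$\|(\mathsf M_j-\mathsf N_j)f\|_\infty\le C\big[(|\beta_ju_j|+\beta_j^2)\vartheta(|u_j|)+\beta_j^2\vartheta(b)\big]\,\|f\|_{C^3}.$$
Over the entries with $|u_j|\le\sqrt b$, the brackets sum to at most $3\varepsilon(b)$. There are at most $1/b$ other entries, and on them $\sum\beta_j^2\le b$. They contribute $O(\sqrt b)=O(\varepsilon(b))$.

Telescoping now shows that the $a$-th derivatives of $\prod_j\mathsf M_jg$ and $\prod_j\mathsf N_jg$ differ uniformly by $O(\varepsilon(b))$. With $\rho=\langle u,\beta\rangle$, the second function is
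$$\prod_j\hat p_0(u_j)\cdot\mathbb E\big[g(y+N)e^{\mathrm i\rho N+\rho^2/2}\big].$$
The generating function of the Hermite polynomials gives (B.2).

For (B.3), take $u=0$ and omit the entry $j$. Changing the Gaussian variance from $1-\beta_j^2$ to $1$ costs $O(b^2)$. ∎

### B.4 Proof of Lemma B.2

Fix $g=g_t$, with $t$ dyadic and $\zeta_k(g)\ne0$.

*Parts (a) and (b).* For $\|u\|_F\le1$, we have $|\prod_j\hat p_0(u_j)|\ge\prod_j(1-u_j^2/2)\ge1/2$. For $a=1$, the first nonzero term of the series in (B.2) has order $k-1$. Taking $u=\omega v$ with a small fixed dyadic $\omega$, we obtain
$$\mathsf s(v)\ge c\,|\langle v,\beta^*\rangle|^{k-1}-C\varepsilon(b),$$
where the power equals $1$ if $k=1$. This proves (a) for small $b_0$, and (b) by (B.1).

*Part (c) when $b\le b_0$.* Let $f(x)=G_j'(\beta_j^*x)p_0(x)$, so that $\hat f(\omega)=\mu_g(\omega E_j)$. By (B.3), after decreasing $b_0$, we have $|G_j^{(k)}|\ge|\zeta_k(g)|/2$ on $[-b,b]$. Thus the derivative of order $k-1$ of $x\mapsto G_j'(\beta_j^*x)$ has modulus at least $cb^{k-1}$ on $[-1,1]$.

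Take finite differences of order $k-1$ with step $1/k$. Since $p_0$ is bounded below on $[-1,1]$, they give $\|f\|_2\ge cb^{k-1}$. Also $\|f'\|_2\le C$, because $p_0$ is bounded and has finite Fisher information.

By Plancherel's theorem, half of $\int|\hat f|^2$ lies in $|\omega|\le Cb^{1-k}$. At some point of that interval, $|\hat f|\ge cb^{3(k-1)/2}$. The function $\hat f$ is $C$-Lipschitz and $b>d^{-\delta_0}$, so the point can be taken in $\mathbb D$. Dividing by $1+|\omega|$ proves the claim.

*Part (c) when $b>b_0$.* We show that there are $c>0$ and a finite set of dyadic frequencies such that $\max_\omega|\mu_g(\omega E_j)|\ge c$ for all these signals, in all dimensions. If not, there is a sequence of signals along which $\mu_g(\omega E_j)\to0$ for every dyadic $\omega$. Along a subsequence, $\beta_j^*\to\bar b\ne0$, and $Z-\beta_j^*X_j$ converges in law to some $\bar Z$.

By Lemma 2.3,
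$$\beta_j^*\,\mu_g(\omega E_j)=-\mathbb E\int g(\beta_j^*x+Z-\beta_j^*X_j)\,(p_0(x)e^{\mathrm i\omega x})'\,dx .$$
Translations and dilations are continuous in $L^1$, so we may pass to the limit. With $F(x)=\mathbb Eg(\bar bx+\bar Z)$, we obtain $\int F(x)(p_0(x)e^{\mathrm i\omega x})'dx=0$ for all dyadic $\omega$, and hence for all $\omega$. This says that $(Fp_0)'=Fp_0'$ in the sense of distributions. As $p_0>0$, the function $F$ is almost everywhere constant.

For each $t$, Assumption 2.2(a) gives $|\hat p_0(v)|\ge\exp(-C_tv^2)$ for $|v|\le|t|$. Hence the characteristic function of $\bar Z$ has no real zero. Wiener's theorem states that the translates of an integrable function with nonvanishing Fourier transform span a dense subspace of $L^1$. Applied to the density of $\bar Z+N$, it shows that $g$ is almost everywhere constant. This contradicts $\zeta_k(g)\ne0$. ∎

### B.5 Choosing the Truncation Level

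For a bounded function $H$ with two bounded derivatives, define the even function
$$\phi_H(y)=\int_{-1}^1(1-|x|)H'(yx)\,dx=\frac1y\int_{-1}^1\operatorname{sign}(x)H(yx)\,dx .$$
The density $p_0$ cancels in the definition of $\psi_R$, so for every real $\theta$,
$$\mathbb E[H(\theta X_j)\psi_R(X_j)]=R\theta\,\phi_H(R\theta). \tag{B.4}$$
The function $\phi_H$ may change sign, and the entries of $\beta^*$ may occupy many scales. The next lemma shows that they cannot cancel at every level $R$.

**Lemma B.5.** Suppose $H$ is not even and $H'(0)=0$. There is an integer $m_0\ge1$, depending only on $H$, with the following property. If $b\le d^{-\delta_0}$ and $\sum_{j\in I}(\beta_j^*)^2\ge1/4$, then some integer $1\le R\le d\ell^{m_0}$ satisfies
$$|\mathcal C(R)|\ge c\,\ell^{-m_0},\qquad\text{where}\quad\mathcal C(R)=\sum_{j\in I}(\beta_j^*)^2\phi_H(R\beta_j^*).$$

*Proof.* The function $\phi_H$ is Lipschitz and satisfies $|\phi_H(y)|\le C\min\{|y|,1/|y|\}$. It is not identically zero, since $y^2\phi_H(y)=\int_0^y(H(x)-H(-x))dx$. Therefore its Mellin transform
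$$\mathcal M(\omega)=\int_0^\infty\phi_H(y)\,y^{\mathrm i\omega-1}dy$$
is analytic in $|\operatorname{Im}\omega|<1$ and is not identically zero. For some $m_0\ge1$, we have $|\mathcal M(\omega)|\ge c|\omega|^{m_0-1}$ for all small real $\omega$.

A change of variables gives
$$\int_0^\infty\mathcal C(R)R^{\mathrm i\omega-1}dR=\mathcal M(\omega)\sum_{j\in I:\ \beta_j^*\ne0}(\beta_j^*)^2|\beta_j^*|^{-\mathrm i\omega}.$$
Take $\omega=1/(2\ell)$. If $|\beta_j^*|\ge d^{-2}$, the phase of the $j$-th term lies in $[0,1]$. The other entries have total weight at most $d^{-2}$. Hence the integral has modulus at least $c\,\ell^{1-m_0}$.

On the other hand, $|\mathcal C(R)|\le C\min\{Rb,\ d/R\}$, because $\sum_j|\beta_j^*|\le d$. The part of the integral outside $[1,d\ell^{m_0}]$ is therefore $O(\ell^{-m_0})$. That interval has $dR/R$-measure at most $2\ell$, so $|\mathcal C(R)|\ge c\,\ell^{-m_0}$ somewhere in it. Rounding $R$ down changes $\mathcal C$ by $O(b)$. ∎

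### B.6 Proof of Lemma B.3

It suffices to prove that each pair of batches succeeds with probability at least $3/4$, since $4^{-L}\le1/(nd)$.

We use the following theorem of Tropp (2016). For independent centered $d_1\times d_2$ matrices $\xi_i$,
$$\Big(\mathbb E\big\|\textstyle\sum\xi_i\big\|^2\Big)^{1/2}\le\sqrt{C_1v_0}+C_1\big(\mathbb E\max_i\|\xi_i\|^2\big)^{1/2},$$
where $C_1\lesssim\log(d_1+d_2)$ and $v_0=\max\{\|\sum\mathbb E\xi_i\xi_i^\top\|,\|\sum\mathbb E\xi_i^\top\xi_i\|\}$. For a batch average of a random matrix $\xi$ of polynomial size, it gives
$$\big(\mathbb E\|\hat{\mathbb E}\xi-\mathbb E\xi\|^2\big)^{1/2}\le C\big(\sqrt{\mathsf vL/n_0}+L\Theta/n_0\big), \tag{B.5}$$
where $\mathsf v=\max\{\|\mathbb E\xi\xi^\top\|,\|\mathbb E\xi^\top\xi\|\}$ and $\Theta$ is the $L^{2L}$ norm of $\|\xi\|$.

When $\nu<\infty$ and $R\le d^2$, we have $\Lambda_R\le R^\nu d^{o(1)}$. Bernstein's inequality, applied to $\sum_j\psi_R(X_j)^2$, also gives
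$$\big\|\,\|\psi_R(X)\|_F\big\|_{L^{2L}}\le C\big(d\sqrt{\Lambda_R}+\Lambda_R\sqrt L\big). \tag{B.6}$$

**Case I: the link is not even and $n^*=rd^{\nu-1}$.** Choose a dyadic $t$ for which $g=g_t$ is not even. Then $G$ is not even, and $G'(0)=\zeta_1(g)=0$. Take $R$ from Lemma B.5, with $H=G$ and $I=[d]^2$.

Let $M=\mathbb E[T\psi_R(X)]$. By (B.4) and (B.3),
$$M_j=R\beta_j^*\big(\phi_G(R\beta_j^*)+O(\varepsilon(b))\big).$$
By (B.1), it follows that
$$|\langle M,\beta^*\rangle|\ge cR\,\ell^{-m_0},\qquad\|M\|_F\le CR .$$
Both bounds survive symmetrization of $M$.

For $\xi=T\psi_R(X)$, we have $\mathsf v\le2d\Lambda_R$. Since $n_0\ge d$, inequalities (B.5) and (B.6) show that $\|\hat{\mathbb E}\xi-M\|\le\lambda_R/2$ with probability $1-O(1/L)$. Moreover, $\nu\ge2$ and $R\le d\ell^{m_0}$ give
$$\sqrt r\,\lambda_R/R=\tilde O\Big(\sqrt{rd^{\nu-1}/n}+\sqrt r\,d^{\nu-1}/n\Big)\le d^{-\delta/2+o(1)} .$$
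The nuclear norm of $\beta^*$ is at most $\sqrt r$. By Lemma 2.4, the output $U$ of (P1) therefore satisfies
$$|\langle U,\beta^*\rangle|\ge cR\,\ell^{-m_0}-13\sqrt r\,\lambda_R\ge c'R\,\ell^{-m_0},\qquad\|U\|_F\le CR .$$
Normalizing proves the claim.

**Preparation for the other cases.** Since $b\to0$, for fixed $m$ there is a partition into $m$ consecutive intervals, each carrying at least $1/(2m)$ of $\|\beta^*\|_F^2$. Fix such a partition. Take $g=g_t$ with $\zeta_k(g)\ne0$. The vectors $\mathbf a$ and $\mathbf c$ are independent, and each has covariance proportional to the identity.

Write the two batch averages of $T\mathbf a\mathbf c^\top$ as $A+\Delta$ and $A+\Delta'$, where $A$ is their mean. We show that $A$ has rank one with left factor $\beta^*_{I_1}$, and that
$$\|(A+\Delta)(A+\Delta')^\top-AA^\top\|=o_{\mathbb P}(\|A\|^2). \tag{B.7}$$
The pilot is then $\pm\beta^*_{I_1}/\|\beta^*_{I_1}\|+o_{\mathbb P}(1)$, which has constant overlap with $\pm\beta^*$.

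**Case II: the link is even and $n^*=d^\nu<d^k$.** Here $k>2$, so $H=G'$ is odd, nonzero and satisfies $H'(0)=\zeta_2(g)=0$. Use (P2), with $R$ from Lemma B.5 for $I=I_2$. Integration by parts and (B.4) give
$$A=\beta^*_{I_1}\mathbf m^\top,\qquad\mathbf m_j=R\beta_j^*\,\phi_{G_j'}(R\beta_j^*).$$
As in Case I, $\|\mathbf m\|\ge|\langle\mathbf m,\beta^*_{I_2}\rangle|\ge cR\,\ell^{-m_0}$.

In (B.5), we have $\mathsf v\le Cd^2\Lambda_R$ and $\Theta=\tilde O(d^2\sqrt{\Lambda_R}+d\Lambda_R)$. The $L^2$ norm of $\|\Delta\|/\|A\|$ is thus
$$\tilde O\Big(\sqrt{d^\nu/n}+d^{1+\nu/2}/n+d^\nu/n\Big)=o(1).$$
The same holds for $\Delta'$, and (B.7) follows.

**Case III: $n^*=d^k$.** Use (P3) with $m=k$. Integration by parts in distinct entries gives
$$A=\mathcal G_0^{(k)}(0)\,\beta^*_{I_1}\big(\beta^*_{I_2}\otimes\cdots\otimes\beta^*_{I_k}\big)^\top .$$
By (B.2), $\|A\|\asymp1$. Since $A$ has rank one, a variance calculation gives $\mathbb E\|\Delta A^\top\|^2\le Cd^2/n_0=o(1)$, and likewise for $\Delta'$. It remains to bound $\Delta\Delta'^\top$.

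Apply the sub-Gaussian moment bound to one block at a time, together with Minkowski's inequality. For every fixed matrix $Q$, this gives
$$\big\|\,\|Q\mathbf c\|\,\big\|_{L^{2L}}\le(CL)^{(k-1)/2}\|Q\|_F .$$
For $\xi=T\mathbf a\mathbf c^\top$, we therefore have $\mathsf v\le Cd^{2k-2}$ and $\Theta=\tilde O(d^k)$. Since $n_0\ge d^2$, (B.5) gives $\mathbb E\|\Delta'\|^2=\tilde O(d^{2k-2}/n_0)$.

Now condition on $\Delta'$, and apply (B.5) to $\xi=T\mathbf a(\Delta'\mathbf c)^\top$. Using $\|\Delta'\|_F\le d\|\Delta'\|$, we have $\mathsf v\le Cd^2\|\Delta'\|^2$ and $\Theta=\tilde O(d^2\|\Delta'\|)$. Hence
$$\mathbb E\|\Delta\Delta'^\top\|^2=\tilde O(d^2/n_0)\,\mathbb E\|\Delta'\|^2=\tilde O(d^{2k}/n^2)=o(1).$$
This proves (B.7) and completes the proof. ∎

**Remark B.6 (Exhaustive search).** The unit matrices of rank at most $r$ have a $1/2$-net $\mathcal N$ of size $\exp(Crd)$ (Candès and Plan, 2011). Replace Step 1 by maximizing $|\langle v',\Phi(v,t,\omega)\rangle|$ over $v,v'\in\mathcal N$ and $t,\omega\in\mathbb D$. If $n\ge rd^{1+\delta}$, all these averages are within $o(1)$ of their means with high probability. Each mean is at most $C|\langle v',\beta^*\rangle|$ in modulus. When $b\le b_0$, one of them is at least $c$, by Lemma B.2(a). The maximizing $v'$ thus satisfies the conclusion of Lemma B.3, and the error bound of Theorem 3.1 follows.

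## Appendix C Proofs of Results in §4

### C.1 Proof of Theorem 4.2

For one observation, write $h_j=|X_j|/d$ and $\xi_j=\operatorname{sign}X_j$, and let $O=(h,Y)$. In the *reference model*, every entry of $\beta^*$ equals $1/d$, so that $Z=\sum_jh_j\xi_j$. In this model, let $\rho_O$ be the conditional density of $\xi$ given $O$, with respect to the uniform measure on the cube.

Since $p_0$ is even, $O$ has the same law under every signal $\tau/d$ with $\tau\in\{\pm1\}^{d\times d}$. Under that signal, the conditional density of $\xi$ is $\rho_O(\tau\odot\xi)$, where $\odot$ is the entrywise product. Under $\mathbb Q$, it equals $1$.

Let $M$ be a large fixed power of $d$. For a set $A$ of entries, write $\xi_A=\prod_{j\in A}\xi_j$, and define
$$\kappa_O(A)=\mathbb E_{\xi\sim\mathrm{Unif}}\big[\xi_A\,\rho_O(\xi)\,\mathbb 1\{\rho_O(\xi)\le M\}\big],\qquad\mathcal W_a=\mathbb E\sum_{|A|=a}\kappa_O(A)^2 .$$

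**Lemma C.1.** The power $M$ can be chosen so that $\rho_O(\xi)>M$ has probability at most $Cd^{-2k}$ in the reference model. Moreover, for every $O$ and every $a\ge1$,
$$\sum_{|A|=a}\kappa_O(A)^2\le e^2(\log M)^a .$$

**Lemma C.2.** Let $1\le a<k$ and $\delta'>0$. If $q\ge2$ and $\mathbb E|X_j|^q<\infty$, then
$$\mathcal W_a\le Cd^{\delta'}\big(d^{a-k}+d^{2-q}\big).$$

Set $a_0=2$ for even links and $a_0=1$ otherwise, so that $\gamma=\min\{k,\nu-2+a_0\}$. If the link is even, then $\rho_O(\xi)=\rho_O(-\xi)$ almost surely, and hence $\mathcal W_1=0$.

Choose an admissible $q$ with $q-2+a_0\ge\gamma-\delta/8$. Apply Lemma C.2 with $\delta'=\delta/8$ for $a_0\le a<k$, and Lemma C.1 for $a\ge k$. This gives
$$n\sum_{a=1}^D\mathcal W_a\Big(\frac{4D}d\Big)^a\le Cd^{-\delta/2}. \tag{C.1}$$

Center $F$ so that $\mathbb E_{\mathbb Q}F=0$, and write $\|F\|_{\mathbb Q}$ for its $L^2(\mathbb Q)$ norm. Expand
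$$F=\sum_{\mathbf A}F_{\mathbf A}(O_1,\dots,O_n)\prod_i(\xi_i)_{A_i},$$
where $\mathbf A=(A_1,\dots,A_n)$ and $\sum_i|A_i|\le D$. Then $\|F\|_{\mathbb Q}^2=\sum_{\mathbf A}\mathbb EF_{\mathbf A}^2$.

Put $\tau=\sigma\sigma^\top$, and let $\mathcal E$ be the event that $\rho_{O_i}(\tau\odot\xi_i)\le M$ for all $i$. By Lemma C.1, $\mathbb P(\mathcal E^c)\le C/d$. We have
$$\mathbb E_{\mathbb P}[F\mathbb 1_{\mathcal E}]=\sum_{\mathbf A}\mathbb E_\sigma\Big[\prod_i\tau_{A_i}\Big]\ \mathbb E\Big[F_{\mathbf A}\prod_i\kappa_{O_i}(A_i)\Big].$$
The variable $1-\prod_i\kappa_{O_i}(\emptyset)$ lies in $[0,1]$ and has mean $\mathbb P(\mathcal E^c)$. So the term in which all sets are empty is at most $Cd^{-1/2}\|F\|_{\mathbb Q}$ in modulus.

For the other terms, note that $\mathbb E_\sigma\prod_i\tau_{A_i}\in\{0,1\}$. By exchangeability of the entries, every set of size $a$ satisfies
$$\mathbb E\kappa_O(A)^2=w_a:=\mathcal W_a\Big/\binom{d^2}a\le a!\,(2/d^2)^a\,\mathcal W_a .$$
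By the Cauchy–Schwarz inequality, these terms sum to at most $\|F\|_{\mathbb Q}\sqrt\Sigma$ in modulus, where
$$\Sigma=\sum_{\mathbf A\ne(\emptyset,\dots,\emptyset)}\mathbb E_\sigma\Big[\prod_i\tau_{A_i}\Big]\prod_{i:A_i\ne\emptyset}w_{|A_i|}.$$

Fix the samples with nonempty sets and their sizes $a_1,\dots,a_t$, with total $m\le D$. Replacing sets by ordered tuples, and allowing repetitions, gives
$$\sum_{\mathbf A}\mathbb E_\sigma\prod_i\tau_{A_i}\le\frac{\mathbb E(\sigma_1+\dots+\sigma_d)^{2m}}{a_1!\cdots a_t!}\le\frac{(2Dd)^m}{a_1!\cdots a_t!}.$$
There are at most $n^t/t!$ choices of the samples. By (C.1),
$$\Sigma\le\exp\Big(n\sum_{a=1}^D\mathcal W_a(4D/d)^a\Big)-1\le Cd^{-\delta/2}.$$
Thus $|\mathbb E_{\mathbb P}[F\mathbb 1_{\mathcal E}]|\le Cd^{-\delta/4}\|F\|_{\mathbb Q}$. Finally,
$$|\mathbb E_{\mathbb P}[F\mathbb 1_{\mathcal E^c}]|\le Cd^{-1/2}\big(\sqrt{\operatorname{Var}_{\mathbb P}F}+|\mathbb E_{\mathbb P}F|\big).$$
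Add the last two bounds and rearrange. ∎

### C.2 Proof of Lemma C.1

Define the *perturbed model* by drawing $Y$ from $K_{Z+sN}$, with $N$ independent of $X$. The density of $Z$ is at most $Cd$, and $\mathbb P(|Z|>d^k)\le d^{-2k}$. By Assumption 4.1, the total variation distance between the reference and perturbed laws of $(X,Y)$ is at most
$$d^{-2k}+Cd^{2k+1}s^c\le Cd^{-2k}, \tag{C.2}$$
provided $s\le1/d$ is a sufficiently small fixed power of $d$.

On $|Z|\le d^k$, the conditional density of $Z+sN$ is bounded by a fixed function of integral at most $1+d^k/s$. The conditional law of $Y$ is therefore dominated by a fixed measure of that mass. For each $O$, the set $\{\xi:\rho_O(\xi)>M\}$ has uniform measure at most $1/M$. So in the perturbed model, this event has probability at most $d^{-2k}+(1+d^k/s)/M$. Take $M=d^{3k}/s$ and use (C.2).

For the second claim, we use Bonami's inequality (O'Donnell, 2014, Chapter 9). For $1<p\le2$, the Fourier–Walsh coefficients of a function $f$ on the cube satisfy
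$$\sum_A(p-1)^{|A|}\big(\mathbb E[f\xi_A]\big)^2\le\|f\|_p^2 .$$
Take $f=\rho_O\mathbb 1\{\rho_O\le M\}$ and $p=1+1/\log M$. Then $\|f\|_p^p\le M^{p-1}=e$. ∎

### C.3 Proof of Lemma C.2

Let $l\ge2$ be the smallest even integer with $l\ge k-a$. With $s$ as in (C.2), put
$$V=s^2+\sum_jh_j^2,\qquad\varrho=\max\Big\{|V-1|^{1/2},\ \Big(\sum_jh_j^4\Big)^{1/4}\Big\}.$$
The quantity $\varrho$ measures how far the conditional law of the index given $h$ is from the standard normal law.

**Step I: moments of $\varrho$.** We claim that
$$\mathbb E\min\{\varrho,1\}^{2l}\le C(d^{-l}+d^{2-q}). \tag{C.3}$$
Let $\bar h_j=h_j\mathbb 1\{h_j\le1\}$. Both $\mathbb P(\bar h\ne h)$ and $|\sum_j\mathbb E\bar h_j^2-1|$ are at most $Cd^{2-q}$. For $m\ge2$, we also have $\sum_j\mathbb E\bar h_j^m\le C(d^{2-m}+d^{2-q})$.

By Rosenthal's inequalities, both $\mathbb E|\sum_j(\bar h_j^2-\mathbb E\bar h_j^2)|^l$ and $\mathbb E(\sum_j\bar h_j^4)^{l/2}$ are at most
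$$C\Big(\sum_j\mathbb E\bar h_j^4\Big)^{l/2}+C\sum_j\mathbb E\bar h_j^{2l}\le C(d^{-l}+d^{2-q}).$$
This proves (C.3).

Let $\mathcal H=\{\varrho\le d^{-\delta'/(4l)}\}$. By Markov's inequality, (C.3) and the pointwise bound of Lemma C.1, the event $\mathcal H^c$ contributes at most $Cd^{\delta'}(d^{-l}+d^{2-q})$ to $\mathcal W_a$.

**Step II: an expansion given $h$.** Let $A$ have size $a$ or be empty. Let $f_A$ be the density of the signed measure $\mathbb E[\xi_A;\,Z+sN\in\cdot\mid h]$. Then
$$\hat f_A(t)=e^{-s^2t^2/2}\prod_{j\in A}\mathrm i\sin(h_jt)\prod_{j\notin A}\cos(h_jt).$$
For $|t|\le1/\varrho$, this equals $h_A(\mathrm it)^{|A|}e^{-t^2/2}\Psi_A(t)$, where $h_A=\prod_{j\in A}h_j$ and
$$\Psi_A(t)=\exp\Big(-\frac{(V-1)t^2}2+\sum_j\Big[\log\cos(h_jt)+\frac{h_j^2t^2}2\Big]\Big)\prod_{j\in A}\frac{\tan(h_jt)}{h_jt}.$$
Since $h_j\le\varrho$, the function $\Psi_A$ is even, analytic and bounded by a constant on the complex disc $|t|\le1/\varrho$. Also $\Psi_A(0)=1$. By Cauchy's estimates, its $m$-th Taylor coefficient is $O(\varrho^m)$.

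On $\mathcal H$, we can therefore truncate the series at a fixed degree $J$ so that the error on $|t|\le\ell$ is below any prescribed negative power of $d$. For the remaining frequencies, we use
$$\mathbb E\cos^2(h_jt)=\frac{1+\hat p_0(2t/d)}2\le1-c\min\{t^2/d^2,1\}.$$
By independence, $\mathbb E|\hat f_A(t)|\le\exp(-c\min\{t^2,d^2\}-s^2t^2/2)$. The integral of this bound over $|t|>\ell$ is smaller than every power of $d$. The same is true for the truncated expansion.

The Fourier transform of $H_m\varphi$ is $(\mathrm it)^me^{-t^2/2}$. Fourier inversion now gives, on $\mathcal H$,
$$f_A=h_A\,\varphi\sum_{\substack{0\le m\le J\\ m\text{ even}}}c_{A,m}H_{|A|+m}+e_A,\qquad c_{A,0}=1,\quad|c_{A,m}|\le C\varrho^m, \tag{C.4}$$
with $\mathbb E[\mathbb 1_{\mathcal H}\|e_A\|_\infty]\le d^{-4k}$ for large enough $J$. Outside $|z|\le d^{2k}$, use $|f_A|\le f_\emptyset$, Chebyshev's inequality and the Gaussian tail. It follows that $\mathbb E[\mathbb 1_{\mathcal H}\|e_A\|_1]\le Cd^{-2k}$.

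For $A=\emptyset$, the polynomial in (C.4) is at least $1/2$ on $|z|\le\ell$. Hence
$$f_\emptyset\ge\varphi/2-\bar e,\qquad\mathbb E[\mathbb 1_{\mathcal H}\|\bar e\|_1]\le Cd^{-2k}. \tag{C.5}$$

**Step III: the posterior coefficients.** Fix $A$ of size $a$. In the reference model, let
$$\pi(h,Y)=\mathbb 1_{\mathcal H}\,\mathbb E[\xi_A\mid h,Y],$$
defined everywhere with values in $[-1,1]$. By Lemma C.1,
$$\mathbb E[\mathbb 1_{\mathcal H}\kappa_O(A)^2]\le\mathbb E\pi^2+Cd^{-2k}=\mathbb E[2\pi\xi_A-\pi^2]+Cd^{-2k}.$$
By (C.2), we may evaluate the last expectation in the perturbed model, at a further cost $Cd^{-2k}$.

Condition on $h\in\mathcal H$, and let $g(z)=\int\pi(h,y)K_z(dy)$. By Jensen's inequality, the conditional expectation is at most $\int(2gf_A-g^2f_\emptyset)$. We have $\zeta_m(g)=0$ for $1\le m<k$, and $|\zeta_m(g)|\le\sqrt{m!}\,\|g\|_{L^2(\varphi)}$ for all $m$. So only the terms with $m\ge l$ in (C.4) contribute. Using (C.5),
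$$\int(2gf_A-g^2f_\emptyset)\le Ch_A\varrho^l\|g\|_{L^2(\varphi)}-\tfrac12\|g\|_{L^2(\varphi)}^2+2\|e_A\|_1+\|\bar e\|_1 .$$
The first two terms together are at most $Ch_A^2\varrho^{2l}$.

There are at most $d^{2a}$ sets $A$, and on $\mathcal H$ we have $\sum_{|A|=a}h_A^2\le V^a\le2^a$. The contribution of $\mathcal H$ to $\mathcal W_a$ is therefore at most
$$C\,\mathbb E\min\{\varrho,1\}^{2l}+Cd^{2a-2k}.$$
By (C.3), Step I and $l\ge k-a$, the lemma follows. ∎
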